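# Self-confirming supply forecasts for the allocation of foldable and standard containers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The network flow model of Myung and Moon allocates foldable and standard containers for a given supply of each type. Because containers come back after use, this supply is a forecast of the plan's own consequences. We ask whether one can find a forecast that an optimal plan makes true.

With fractional quantities, such a forecast always exists. We find an integer one in polynomial time if there is no repositioning and the price of a standard container lies between the unfolding cost and the price of a foldable one. With repositioning between two ports, the problem is PPAD-complete and its integer version is NP-complete, even if the foldable share of the returns at each port in each period may be missed by any fixed $\varepsilon<1/2$. This bound is tight. The two-port results take the transportation time as input. They hold for any fixed unit costs under which storage costs are positive, equal at the two ports, and lower for foldable containers.

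*Keywords:* Foldable container; Empty container repositioning; Network flow model; PPAD-completeness

## 1. Introduction

In this paper, we study the supply data on which a shipping company bases its container plan. The company meets known demands for empty containers by storing, purchasing, and repositioning standard and foldable containers. Myung and Moon [12] showed that a cheapest plan is a single commodity minimum cost flow, provided that the supply of each type at each port in each period is given.

They also pointed out that later supplies depend on earlier decisions, and suggested that the company update the supplies and solve the model again as time passes. This dependence remains even if all return times are known, because a demand met by a foldable container produces a foldable supply. We therefore ask whether the supplies can be forecast so that no update is needed. We call a plan *self-confirming* if it is optimal for the supplies that it generates.

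We show that a fractional self-confirming plan always exists, and that the difficulty of finding one depends on repositioning. Without repositioning, and under a mild ordering of the costs, an integer one can be found by polynomially many minimum cost flow computations. With repositioning, one can always guess that half of the returns are foldable, which misses the true share by at most $1/2$. Unless every problem in PPAD is solvable in polynomial time, no efficient algorithm guarantees a smaller constant. This holds for two ports with a long transportation time, and also for many ports with five periods.

Table 1 summarizes the related studies. Moon et al. [11] treated given supplies by integer programming, and Myung et al. [13] developed a heuristic for a model with more realistic supply assumptions. To our knowledge, self-confirming container plans have not been studied. The general idea goes back at least to Grunberg and Modigliani [9], who obtained correct public predictions from Brouwer's theorem. It also appears in revenue management [3] and, as performative stability, in machine learning [14].

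The closest complexity result is that of Anagnostides et al. [2], who proved that performative stability is PPAD-complete for a quadratic loss with affine feedback. Their reduction places the hard problem in the feedback map. Our feedback only carries containers forward in time, so negation and amplification must come from the optimal allocation itself. We reduce from the Pure-Circuit problem of Deligkas et al. [4]. The threshold $1/2$ is known for fixed points of general piecewise linear circuits [5].

**Table 1.** Comparison with related studies.

| Paper | Data of the optimization problem | Result |
|---|---|---|
| Moon et al. [11] | Given supplies | Integer program and heuristics |
| Myung and Moon [12] | Given supplies | Network flow algorithm |
| Myung et al. [13] | Refined supply assumptions | Heuristic |
| Perdomo et al. [14] | Decision-dependent distribution | Convergence under weak feedback |
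| Anagnostides et al. [2] | Decision-dependent distribution | PPAD-completeness |
| This study | Supplies generated by the plan | Flow algorithm without repositioning; tight hardness with it |

Section 2 defines the problem and proves existence. Sections 3 and 4 treat ports without and with repositioning, and Section 5 concludes.

## 2. Problem definition and model formulation

There are $n_p$ ports and $n_t$ periods. We call a pair $v=(i,t)$ of a port and a period a *cell*, and write $K\in\{S,F\}$ for the standard or foldable type. The parameters are as follows:

- $D_v$: demand at cell $v$
- $E_v^K$: supply of type $K$ at $v$ that does not depend on the plan
- $\rho(v)$: the cell, in a later period, to which the containers used at $v$ return, with $\rho(v)=\infty$ if they return after the horizon
- $\tau_{ij}\ge1$: transportation time from port $i$ to port $j$
- $H_i^K, A_i^K, C_{ij}^K$: unit storage, purchasing, and repositioning costs
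- $L_i^F, L_i^U$: unit folding and unfolding costs.

Quantities and times are nonnegative integers, and costs are nonnegative rationals. The number of containers that return to $v$ is $Q_v=\sum_{u:\rho(u)=v}D_u$. A *forecast* is a vector $w$ with $0\le w_v\le Q_v$, which predicts how many of them are foldable. It gives the supplies
$$W_v^F=E_v^F+w_v,\qquad W_v^S=E_v^S+Q_v-w_v .$$

A *plan* consists of the following nonnegative variables:

- $x_v^K, y_v^K, I_v^K$: numbers of containers used, purchased, and stored at $v$, with $I_{i0}^K=0$
- $f_{ijt}^K$: number repositioned from $i$ to $j$ in period $t$, for voyages within the horizon
- $g_v^F, g_v^U$: numbers folded and unfolded at $v$.

Let $N_{it}^K=\sum_{j\ne i}(f^K_{j,i,t-\tau_{ji}}-f^K_{ijt})$. The container planning problem CPP($w$) minimizes
$$\sum_{i,t}\Big[L_i^Fg_{it}^F+L_i^Ug_{it}^U+\sum_K\Big(H_i^KI_{it}^K+A_i^Ky_{it}^K+\sum_{j\neq i}C_{ij}^Kf_{ijt}^K\Big)\Big]$$
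subject to the following constraints for every cell:
$$x_{it}^S+x_{it}^F=D_{it},\tag{1}$$
$$I_{i,t-1}^S+W_{it}^S+y_{it}^S+N_{it}^S=x_{it}^S+I_{it}^S,\tag{2}$$
$$I_{i,t-1}^F+g_{it}^F+y_{it}^F+N_{it}^F=g_{it}^U+I_{it}^F,\tag{3}$$
$$W_{it}^F+g_{it}^U=x_{it}^F+g_{it}^F.\tag{4}$$

This is the problem of [12] with explicit folding variables. Eqs. (1)–(4) are the flow conservation constraints of a network with one extra node, which sends the purchases and receives the final inventories. Hence CPP($w$) has an integer optimal plan when $w$ is integer. Plans may be fractional unless stated otherwise.

A plan decomposes into *trips*, each of which carries one type from a supply or purchase to a demand or the end of the horizon. Cycles that fold and unfold within one cell can be deleted, and we ignore them. We use standard facts on flows from Ahuja et al. [1].

The foldable returns generated by a plan are
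$$\hat w_v=\sum_{u:\rho(u)=v}x_u^F .$$
A plan is *$\varepsilon$-confirming* if it is optimal for CPP($w$) for a forecast with $|w_v-\hat w_v|\le\varepsilon Q_v$ at every cell. It is *self-confirming* if this holds with $\varepsilon=0$. The forecast $w_v=Q_v/2$ always gives a $1/2$-confirming plan.

This task differs from minimizing cost subject to $w=\hat w$, which for fractional plans is a linear program. Our question concerns a planner who uses the model of [12] as it stands. The following theorem shows that this planner always has a correct forecast.

**Theorem 1.** *Every instance has a rational self-confirming plan, and the problem of finding one is in PPAD.*

**Proof.** Write CPP($w$) as $\min\{cz: Mz=b(w),\ z\ge0\}$. It is feasible and bounded for every forecast. Let $\Theta$ exceed both $\sum_v(2D_v+E_v^S+E_v^F)$ and the sum of the entries of $c$. A spanning tree basis gives optimal primal and dual solutions $z^*,\pi^*$ whose entries are smaller than $\Theta$ in absolute value.

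Let $\Omega$ be the box in which $x_v^F\in[0,D_v]$ and all other variables lie in $[0,\Theta]$. Let $\Pi$ be the box in which all dual variables lie in $[-\Theta,\Theta]$. Consider the map
$$(z,\pi)\mapsto\Big(\operatorname{proj}_\Omega(z-c+M^{\mathsf T}\pi),\ \operatorname{proj}_\Pi\big(\pi+b(\hat w(z))-Mz\big)\Big).$$
It maps a box to itself and is computed by a circuit of additions, maxima, minima, and multiplications by rational constants. Etessami and Yannakakis [6] proved that such a map has a rational fixed point and that finding one is in PPAD.

Let $(z,\pi)$ be a fixed point and put $w=\hat w(z)$. Then $(z,\pi)$ is a saddle point of $cz'+\pi'(b(w)-Mz')$ on $\Omega\times\Pi$. So is the optimal pair $(z^*,\pi^*)$ for this $w$. Saddle points are interchangeable, so $(z,\pi^*)$ is a saddle point with the same value. Since $\pi^*$ is interior to $\Pi$, we get $Mz=b(w)$, and then $cz=cz^*$. □

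## 3. A network flow algorithm for ports without repositioning

In this section, we remove the repositioning variables and assume that
$$L_i^U\le A_i^S\le A_i^F\quad\text{for every port } i.\tag{5}$$
Loaded containers may still return to any port. The case of a single port satisfying (5) is included.

The total supply $W_v=W_v^S+W_v^F$ does not depend on the forecast. Neither do the following quantities, where $\bar I_{i0}=0$ and $[a]^+=\max\{a,0\}$:
$$\bar I_{it}=[\bar I_{i,t-1}+W_{it}-D_{it}]^+,\qquad \bar y_{it}=[D_{it}-W_{it}-\bar I_{i,t-1}]^+ .$$

We construct a network $G$ for the foldable containers alone. It has a sink $0$ and, for each cell $v=(i,t)$, an unfolded node $v^U$ with supply $W_v^F$ and a folded node $v^F$. Each cell has four arcs:

- a *use arc* $(v^U,0)$ with flow $x_v^F$, capacity $D_v$, and cost $0$
- a *folding arc* $(v^U,v^F)$ with flow $g_v^F$, no capacity limit, and cost $L_i^F$
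- an *unfolding arc* $(v^F,v^U)$ with flow $g_v^U$, no capacity limit, and cost $L_i^U$
- a *storage arc* from $v^F$ to $(i,t+1)^F$, or to $0$ if $t=n_t$, with flow $I_v^F$, capacity $\bar I_v$, and cost $h_i=H_i^F-H_i^S$.

**Lemma 1.** *For every forecast $w$, the network $G$ has a feasible flow. Every minimum cost flow extends to an optimal plan of CPP($w$) by $x^S=D-x^F$, $I^S=\bar I-I^F$, $y^S=\bar y$, and $y^F=0$.*

**Proof.** These formulas identify the feasible flows with the plans that have $y^S=\bar y$ and $y^F=0$, and the two costs differ by a constant. It suffices to find an optimal plan of this form.

Choose an optimal plan that minimizes $\Phi=\sum_{i,t}(n_t+1-t)(y_{it}^S+2y_{it}^F)$. An unused purchase can be deleted. A purchase that is foldable, or is made before its period of use, can be replaced by a standard purchase in that period. Both changes decrease $\Phi$ without increasing the cost. Thus all purchases are standard and are used immediately.

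Suppose that $y_{it}^S>0$ while the stock at $(i,t)$ is positive. Use a small amount of this stock in place of the purchase. If it was intended for a later demand, purchase for that demand instead. The purchase and any unfolding are then only moved in time. If it was never to be used, we pay at most $L_i^U$ and save $A_i^S$ per unit. In either case $\Phi$ decreases and the cost does not increase, a contradiction.

Hence purchases occur only when the ending stock is zero. Induction on $t$ gives $y^S=\bar y$. □

We next replace the costs by small equivalent integers, an idea used in general form by Frank and Tardos [8].

**Lemma 2.** *Without changing the minimum cost flows of $G$ for any forecast, we can make the costs integers with $|h_i|\le4$ and $0\le L_i^F,L_i^U\le4(n_t+1)$.*

**Proof.** A flow is optimal if and only if it has no simple residual cycle of negative cost. Apart from node $0$, a simple cycle stays within one port, so we fix a port and omit its index. The only neighbors of $v^U$ are $v^F$ and $0$. A simple cycle therefore passes at most once from an unfolded to a folded node and at most once back. Its cost is $kh+\lambda$ with
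$$|k|\le n_t,\qquad \lambda\in\{0,\pm L^F,\pm L^U,\pm(L^F+L^U)\}.$$
We only need to preserve the signs of these numbers.

If $h=0$, replace each positive folding or unfolding cost by $1$. Otherwise, scale so that $|h|=1$ and truncate $L^F$ and $L^U$ at $n_t+1$. Replace each nonzero fractional part of these two numbers by $1/4$, $1/2$, or $3/4$, according as the sum of their fractional parts is below, equal to, or above $1$. Finally, multiply by $4$. Each step preserves all the signs. □

With these costs, a simple residual path without $0$ as an inner node has cost at most $\Gamma=12n_t+8$ in absolute value.

A *preflow* assigns values to the arcs within their capacities so that every node other than $0$ has nonnegative *excess*, meaning supply plus inflow minus outflow. Here the supplies are $E_v^F+\hat w_v$, computed from the preflow's own use arcs. A preflow is *compatible* with node prices $\pi$, where $\pi_0=0$, if every residual arc $(p,p')$ of $G$ has reduced cost $c_{pp'}+\pi_p-\pi_{p'}\ge0$.

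Our algorithm moves prices in one direction, in the spirit of deferred acceptance for job markets [10] and stable flows [7].

*Step 0.* Give every node of period $t$ the price $4(n_t+1-t)$.

*Step 1.* Among the compatible preflows, find an integer one that maximizes the flow into node $0$.

*Step 2.* If all excesses are zero, stop. Otherwise, let $X$ be the set of nodes reachable from nodes of positive excess by residual arcs of zero reduced cost. Lower all prices in $X$ by one and return to Step 1.

Step 1 is a minimum cost flow problem with integer data. Indeed, compatibility either fixes an arc at a bound or leaves it free. We give cost $-1$ to the arcs of $G$ that enter $0$ and cost $0$ to the others. We then redirect the use arc of $v$ to $\rho(v)^U$ whenever $\rho(v)\ne\infty$, and add a zero-cost arc from each node to $0$ to carry its excess.

**Theorem 2.** *If there is no repositioning and (5) holds, an integer self-confirming plan exists and can be found by $O(n_pn_t^2)$ minimum cost flow computations.*

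**Proof.** The zero preflow is compatible with the initial prices.

We claim that $0\notin X$ in Step 2. Otherwise, push one unit from a node of positive excess to $0$ along a simple path of zero reduced cost. Compatibility is preserved. The excess of the first node falls by one, and the only other possible change is one more unit of supply at a return cell. We obtain a preflow with more flow into $0$, contrary to Step 1.

Every residual arc leaving $X$ has reduced cost at least one. The current preflow thus remains compatible after the price change, and Step 1 remains feasible.

Let $p$ have positive excess. By Lemma 1, $G$ has a feasible flow for the forecast $\hat w$. Its difference from the current preflow contains a simple residual path from $p$ to $0$. Summing reduced costs along this path gives $\pi_p\ge-\Gamma$. Each node of $X$ is reached from such a node by a simple path of zero reduced cost, so its price is at least $-2\Gamma$. Each of the $2n_pn_t$ prices is therefore lowered $O(n_t)$ times.

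At termination, the preflow is an integer feasible flow for its own forecast $\hat w$, and the prices certify its optimality. Lemmas 1 and 2 complete the proof. □

## 4. Hardness for ports with repositioning

We consider two classes of instances.

- **Class (a).** There are two ports, and $\tau_{12}=\tau_{21}=\tau$ is part of the input. The unit costs are arbitrary fixed numbers, except that $H_i^K=H^K$ at both ports and $0<H^F<H^S$.
- **Class (b).** There are five periods, and all transportation times equal one. Storage, folding, and unfolding are free, all purchasing prices are equal, $C^F$ is a metric, and $C^S=4C^F$.

Class (b) satisfies (5), and the costs in class (a) may be chosen to satisfy it. In the instances that we construct, every return goes to a different port and takes longer than an empty voyage.

We first show that both classes can simulate a bipartite flow problem. We then build logical gates in that problem.

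### 4.1. Simulation of a bipartite flow problem

A *template* is a bipartite network of *F-nodes* and *S-nodes*, each with a number $b\in\{0,1\}$. Its F-nodes are divided into *early* and *late* nodes. It has two kinds of arcs:

- A *demand arc* $a$ runs from an F-node to an S-node. It has a positive integer capacity $D_a$ and a cost $\gamma_a\in\{0,1,2,3\}$. Parallel demand arcs have different costs.
- An *input arc* $e$ runs from an S-node to a late F-node. No two input arcs are parallel.

For a common integer $Q$, each input arc is *fed* by exactly $Q$ demand arcs of capacity one that leave early nodes. A demand arc feeds at most one input arc.

Given flows $w_e\in[0,Q]$ on the input arcs, problem TP($w$) chooses flows $x_a\in[0,D_a]$ that minimize $\sum_a\gamma_ax_a$. Each F-node $p$ must have net outflow $b_p$, and each S-node $s$ must have net inflow $b_s$. We require TP($w$) to be feasible for every $w$.

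We turn the template into *terminals*, each of which will occupy its own cell. Let $Z$ be one plus $Q$ times the number of input arcs.

- A demand arc $a$ becomes a terminal with demand $D_a$.
- An input arc $e$ becomes a supply terminal, and $\rho(a)=e$ for each arc $a$ that feeds it.
- An F-node $p$ gets a *source* of $Z+b_p$ foldable containers and a *sink* with demand $Z$.
- An S-node $s$ with $k_s$ input arcs gets a *source* of $Z-b_s-k_sQ+\sum_{a\text{ into }s}D_a$ standard containers and a *sink* with demand $Z$.

There are no other supplies, demands, or returns. A source or sink *belongs* to its node, and the terminal of an arc belongs to both ends of the arc. Let $n_d$ be the number of demand terminals.

An *assignment* is a plan all of whose trips run from supply terminals to demand terminals. Such a trip is *proper* if it is foldable and its two terminals belong to the same F-node, or if it is standard and they belong to the same S-node.

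**Lemma 3.** *Suppose that each source can reach the demand terminals of its node, and each input terminal can reach the sinks of its two nodes. Then the vectors $(x_a^F)$ of the assignments with only proper trips are exactly the feasible solutions of TP($w$).*

**Proof.** In such an assignment, the sink of an F-node receives only foldable containers, and the sink of an S-node receives only standard ones. Counting foldable containers at an F-node $p$ and standard containers at an S-node $s$ gives
$$Z+b_p+\sum_e w_e=Z+\sum_a x_a^F,$$
$$Z-b_s-k_sQ+\sum_aD_a+\sum_e(Q-w_e)=Z+\sum_a(D_a-x_a^F),$$
where the sums run over the arcs incident to the node. These are the constraints of TP($w$).

Conversely, take a feasible solution $x$. Send the foldable and standard parts of each input to the sinks of its F-node and S-node, respectively. They fit by the choice of $Z$. By the same equations, the sources contain exactly what is needed to fill the sinks and to give each terminal $a$ its $x_a$ foldable and $D_a-x_a$ standard containers. □

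In particular, total supply equals total demand. The next lemma lets us exclude expensive trips.

**Lemma 4.** *Let $\mathcal A$ be a set of trips from supply to demand terminals, with unit weights in $[0,B]$, that supports an assignment. Delete from a plan all trips outside $\mathcal A$, and suppose that they carried $\eta$ supplied containers. Then some assignment supported on $\mathcal A$ weighs at most $n_dB\eta$ more than the remaining trips.*

**Proof.** Regard $\mathcal A$ as a bipartite network, with a separate origin for each supply terminal and type. The difference between an assignment on $\mathcal A$ and the remaining trips decomposes into cycles and simple augmenting paths. The paths have total value $\eta$, and augmenting along them alone gives an assignment. Each path has at most $n_d$ forward arcs. □

**Lemma 5.** *In either class, the terminals can be placed in polynomial time so that, for every forecast $w$, the vector $(x_a^F)$ of every optimal plan of CPP($w$) is optimal for TP($w$).*

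**Proof.** *Class (a).* We give each terminal a *level* $r$ and a *strip* $j$. The $k$ early F-nodes receive levels $2,4,\dots,2k$, and the late F-nodes receive levels $2k+3,2k+5,\dots$. Let $R$ be one more than the last of these levels. The S-nodes receive strips $1,\dots,q$.

A terminal inherits the level of its F-node and the strip of its S-node. The sources and sinks of F-nodes take strips $0$ and $q+1$, respectively. The sources and sinks of S-nodes take levels $1$ and $R$, respectively.

Let $\delta=H^S-H^F$, and let $c^*$ be the largest unit cost. Choose the smallest integers $\beta$ and $\tau$ such that
$$\beta>3n_d+2c^*/\delta,\qquad \tau>2n_dB/H^F,$$
where $\alpha=\beta(R+1)$ and $B=c^*(\alpha(q+2)+R+2)$. With $\gamma_d=0$ for sinks, define the offsets
$$\sigma_v=\alpha j_v\quad\text{(supply terminal } v),\qquad \sigma_d=\alpha(j_d+1)-\beta r_d-\gamma_d\quad\text{(demand terminal } d).$$
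A terminal with level $r$ and offset $\sigma$ is placed in period $r\tau+\sigma$, at port 1 if $r$ is odd and at port 2 otherwise. The horizon is $n_t=(R+1)\tau-1$, which is polynomial in the size of the template.

All offsets lie in $[0,\tau/2)$, and $\alpha j_d<\sigma_d<\alpha(j_d+1)$. The terminals therefore occupy distinct cells. Every return goes from port 2 to port 1 and takes more than $2\tau$ periods.

A trip from $v$ to $d$ with $m$ voyages is stored for $(r_d-r_v-m)\tau+\sigma_d-\sigma_v$ periods. Call it *direct* if $m=r_d-r_v$. A direct trip exists exactly when $r_v\le r_d$ and $j_v\le j_d$, and it costs at most $B$. In particular, direct trips provide all the connections needed in Lemma 3.

Every other trip from $v$ to $d$ is stored for more than $\tau/2$ periods. The same holds for a trip from $v$ to the end of the horizon, whose storage time is positive and congruent to $-\sigma_v$ modulo $\tau$. These trips cost more than $n_dB$. By Lemma 4, an optimal plan sends all supplied containers on direct trips. They meet all demands, so nothing is purchased.

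Let $\kappa^K(r)$ be the cost for type $K$ of the $r-1$ voyages from level $1$ to level $r$. Write $L^F(r)$ and $L^U(r)$ for the costs at the port of level $r$. A direct trip from $v$ to $d$ costs
$$H^K(\sigma_d-\sigma_v)+\kappa^K(r_d)-\kappa^K(r_v),$$
plus $L^F(r_v)+L^U(r_d)$ if $K=F$.

Subtracting a term that depends only on $d$, or only on $(v,K)$, changes the costs of all assignments by the same amount. Subtract $H^S\sigma_d+\kappa^S(r_d)-\delta\alpha j_d$, and put $\lambda(r)=\kappa^F(r)-\kappa^S(r)+L^U(r)$. After adjusting the terms in $(v,K)$, we obtain the weights
$$\delta\alpha(j_d-j_v)\quad\text{for } K=S,\qquad \delta\gamma_d+\delta\beta(r_d-r_v)+\lambda(r_d)-\lambda(r_v)\quad\text{for } K=F.$$

A direct standard trip is proper exactly when $j_d=j_v$, and then weighs $0$. A direct foldable trip is proper exactly when $r_d=r_v$, and then weighs $\delta\gamma_d\le3\delta$. Since $|\lambda(r+1)-\lambda(r)|\le2c^*$, every other direct trip weighs at least $\delta\beta-2c^*>3\delta n_d$.

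A second application of Lemma 4 shows that an optimal plan has only proper trips. The weight of such an assignment is $\delta\sum_a\gamma_ax_a^F$, so Lemma 3 gives the claim.

*Class (b).* Give each terminal its own port. Place sources in period 1, demand arcs in period 2, input arcs in period 4, and sinks in period 5. With $\Delta=3n_d+1$, define the symmetric costs $C^F$ as follows.

| Pair of terminals | $C^F$ |
|---|---|
| Source of an F-node and a demand arc $a$ of that node | $10\Delta+\gamma_a$ |
| Source and sink of the same F-node | $12\Delta$ |
| Source of an S-node and any demand terminal of that node | $10\Delta$ |
| Input arc and the sink of its F-node | $11\Delta$ |
| Input arc and the sink of its S-node | $10\Delta$ |
| Any other pair | $20\Delta$ |

All values lie in $[10\Delta,20\Delta]$, so they form a metric. A trip has at most four voyages and costs at most $B=320\Delta$. Set the purchasing price to $n_dB+1$. Leaving $\eta$ supplied containers unused forces $\eta$ purchases, so by Lemma 4 an optimal plan is an assignment. By the triangle inequality, we may assume that each trip has one voyage.

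Subtract $2\Delta$ from every trip that ends at the sink of an F-node. Also subtract $10\Delta$ from foldable trips that start at sources, $9\Delta$ from foldable trips that start at inputs, and $40\Delta$ from standard trips. A proper foldable trip to a demand arc $a$ now weighs $\gamma_a$, and all other proper trips weigh $0$. Every improper trip weighs at least $\Delta>3n_d$. Lemmas 3 and 4 finish the proof as before. □

### 4.2. Logical gates

An instance of Pure-Circuit consists of variables and gates, and cycles are allowed. Each gate involves three distinct variables, and each variable is the output of exactly one gate. The task is to give the variables values in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

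This problem is PPAD-complete [4, Theorem 2.1].

Fix a rational $\varepsilon\in[0,1/2)$. Choose an even $Q\ge4$ such that $\theta=Q/2-1$ satisfies $\theta\ge\varepsilon Q$, and let $m$ be $Q$ times the number of gates. We build a template with the following parts for each gate:

- An S-node $s$ with $b_s=0$.
- For each input, a late F-node $p$ with $b_p=0$, an input arc $(s,p)$, and two demand arcs $(p,s)$. One has capacity $\theta$ and cost $0$. The other has capacity $Q$ and cost $3$.
- For each output, a *chain* of S-nodes $s_1,\dots,s_m$ and early F-nodes $p_1,\dots,p_m$, all with $b=1$. It has demand arcs $(p_k,s_k)$ and $(p_k,s_{k+1})$ of capacity one and cost $0$, where $s_{m+1}=s$.
- For each output, a demand arc of capacity one from each late node of the gate to $s_1$. These *entry arcs* cost $1$ for the first output and $2$ for the second.

Let $z$ be the total flow on the entry arcs of a chain. Flow conservation forces flow $1-z$ on every arc $(p_k,s_k)$ and flow $z$ on every arc $(p_k,s_{k+1})$. Thus a chain acts as a path of capacity one to $s$, and it displays its flow and the complement on $m$ arcs each. Conservation at $s$ follows from conservation at the other nodes. The arcs of cost $3$ make TP($w$) feasible for every $w$.

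An optimal solution routes the input of a late node first over its arc of cost $0$, then through the chains in order of cost, and last over its arc of cost $3$. For a NOR gate with input flows $w_1,w_2$, this gives
$$z=\min\{1,\ [w_1-\theta]^++[w_2-\theta]^+\}.\tag{6}$$
For a PURIFY gate with input flow $w_1$, it gives
$$z_1=\min\{1,[w_1-\theta]^+\},\qquad z_2=\min\{1,[w_1-\theta-1]^+\}.\tag{7}$$

Define the *signal* $\xi_u$ of a variable $u$ from its chain: it is $1-z$ for a NOR output and $z$ for a PURIFY output. Correspondingly, call the arcs $(p_k,s_k)$ or $(p_k,s_{k+1})$ the *signal arcs* of $u$. For every gate that reads $u$, let $Q$ of these arcs feed the corresponding input arc. There are enough of them to use different arcs for different gates. The template is now complete, and we place it by Lemma 5.

The chains are what allow a large error. A change of two containers in a forecast can change the type of all $Q$ containers that return to the next gate.

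**Theorem 3.** *For every fixed rational $\varepsilon\in[0,1/2)$, finding an $\varepsilon$-confirming plan is PPAD-complete in each of classes (a) and (b). For $\varepsilon=1/2$, the problem is solvable in polynomial time for all instances.*

**Proof.** Membership follows from Theorem 1, and the case $\varepsilon=1/2$ was noted in Section 2.

Take an $\varepsilon$-confirming plan of the constructed instance, with forecast $w$. By Lemma 5, it satisfies (6) and (7). Give variable $u$ the value $\xi_u$ if $\xi_u\in\{0,1\}$, and the value $\bot$ otherwise. If input arc $e$ reads $u$, then $\hat w_e=Q\xi_u$ and $|w_e-\hat w_e|\le\theta$. Hence
$$\xi_u=0\ \Rightarrow\ w_e\le\theta,\qquad \xi_u=1\ \Rightarrow\ w_e\ge\theta+2 .$$

By (6), a NOR gate has $z=0$ if both inputs are $0$, and $z=1$ if either input is $1$. Its output $1-z$ is therefore correct. By (7), a PURIFY gate copies an input in $\{0,1\}$ to both outputs. Moreover, $z_2=0$ when $w_1\le\theta+1$, and $z_1=1$ when $w_1\ge\theta+1$, so one output is always in $\{0,1\}$. We have solved the Pure-Circuit instance. □

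The same construction shows that the integrality in Theorem 2 is also lost.

**Theorem 4.** *For every fixed rational $\varepsilon\in[0,1/2)$, deciding whether an integer $\varepsilon$-confirming plan exists is NP-complete in each of classes (a) and (b).*

**Proof.** After deletion of cycles and unused purchases, an integer plan has polynomial size. It determines its forecast through (4), and its optimality can be checked in polynomial time. Thus the problem is in NP.

It is NP-hard to decide whether a Pure-Circuit instance has a *Boolean* solution, that is, one without $\bot$. To see this, take an ordinary Boolean circuit and express it by NOR and PURIFY gates, using a PURIFY followed by a NOR for negation. Generate each free input $u$ by two PURIFY gates $u_1\mapsto(u_2,u)$ and $u_2\mapsto(u_1,u_3)$. To the output $o$, attach a NOR gate $(o,o_2)\mapsto o_1$ and a PURIFY gate $o_1\mapsto(o_2,o_3)$. The last two gates have a Boolean solution exactly when $o=1$. Hence the instance has a Boolean solution exactly when the circuit is satisfiable.

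Now apply the construction of this section. In an integer $\varepsilon$-confirming plan, all signals are in $\{0,1\}$, so the proof of Theorem 3 gives a Boolean solution. Conversely, given a Boolean solution, set each $w_e$ to $Q$ times the value of the variable that $e$ reads. Take an integer optimal plan of CPP($w$). By (6) and (7), its signals are the given Boolean values. Thus $\hat w=w$, and the plan is self-confirming. □

## 5. Conclusions

We have asked whether the supplies in the model of Myung and Moon can be chosen so that an optimal plan reproduces them. A fractional solution always exists. Without repositioning and under (5), an integer solution can be computed efficiently. With repositioning, every fixed accuracy better than that of an even split is PPAD-hard to guarantee, although each planning problem is a minimum cost flow problem and all return times are known.

Our hardness results concern the largest forecast error over all cells, for plans that are exactly optimal for their forecast. They do not bound the average error or the cost of a rolling horizon policy. The two-port construction also uses a transportation time so long that a voyage is cheaper than storage of the same duration, whereas the five-period construction does not. The case of two ports with a bounded transportation time remains open.
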